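# Learning Rules Without Spurious Equilibria on Finite Pattern Sets Have Convex Counterparts of Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

Abstract—**Convergence theorems for probabilistic descent assume that every equilibrium of the averaged learning rule is a good classifier. This paper determines which classification problems admit such a rule, when the pattern set is finite and the pattern distribution is arbitrary. The rule may use any model and any continuous or subgradient-type correction on a compact convex parameter set. Three quantities are proved to be polynomially related: the number of parameters of such a rule, the dimension of a smooth strongly convex loss solving the problem, and its statistical query complexity. The relations allow an arbitrarily small loss η of accuracy, and the polynomials involve 1/η and the logarithm of the number of patterns. They count parameters and queries, not computing time. It follows that all rules of subexponential dimension for parities, and of dimension $2^{o(\sqrt n)}$ for convex piecewise-linear decisions in n variables, have bad equilibria even without noise. Allowing strict saddle points does not change the characterization in the nonseparable case, but can save exponentially many parameters in the separable case. If the output must be a weight vector in n variables depending continuously on the parameters, the best guaranteed ratio to a small minimum error rate is exactly n+1.**

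Index Terms—**Adaptive pattern classifier, convex loss, local minima, probabilistic descent, saddle points, statistical queries, unimodal average risk.**

## I. Introduction

The probabilistic-descent method, now called stochastic gradient descent, corrects a classifier by a small amount after each pattern. Amari [1] showed that it approaches the optimum when the average risk has a single stationary point. He left open how the loss should be chosen to represent the error rate, and when the assumption on stationary points is true.

These questions have mostly been studied one model at a time. Single neurons and two-layer networks can have spurious local minima [2], [3]. Convex losses on linear models approximate the error rate poorly [4], while a nonconvex loss does better for certain pattern distributions [5]. Such results leave open whether another model, another loss, or an adaptive gain would remove the difficulty. We therefore ask for which problems there exists *any* rule of moderate dimension all of whose equilibria are good.

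We shall prove that, for finite pattern sets and guarantees covering all pattern distributions, these are exactly the problems learnable from statistical queries [6]. They are also exactly the problems solved by a convex loss of moderate dimension. Thus a rule which is only known to have no bad equilibria, however slowly it moves, can be replaced by descent on a convex loss. The replacement has polynomially many parameters, and it succeeds from every initial state after polynomially many patterns. Its classifier depends nonlinearly on its parameters, and we do not claim that its loss is easy to compute.

The closest earlier result is that of Feldman, Guzmán, and Vempala [7]. They solve convex programs by statistical queries when the range of the loss and the required accuracy are polynomially related, and they use this to exclude convex relaxations. For classification, we remove both the convexity and the quantitative assumptions, and we prove a converse. Abbe et al. [8] relate gradient descent to statistical queries when the initial state is prescribed and the precision and number of steps are limited. That does not decide whether bad equilibria exist. Chornomaz, Moran, and Waknine [9] use topology to bound the dimension of convex formulations from below in terms of the VC dimension. Ramaswamy and Agarwal [10] obtain dimension bounds for convex losses by regarding optimality as a set of linear conditions on the distribution, an idea which we also use.

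The main difficulty is that an equilibrium is an exact condition, whereas a query is answered only approximately. Without quantitative assumptions, an approximate equilibrium may be worthless, and very rare patterns may control the average correction. We overcome this by choosing, in one fixed-point argument, both an equilibrium and a slight reweighting which suppresses such patterns.

After proving the equivalence, we derive lower bounds on the number of parameters. Finally, we treat saddle points, fixed pattern distributions, and rules whose output is a linear discriminant function.

## II. Learning Rules and Statistical Queries

Let $X$ be a finite set of patterns. A labeled pattern is $z=(x,y)\in Z=X\times\{\pm1\}$, and we put $L=1+\ln|Z|$. A classifier is a function $h:X\to[-1,1]$, which decides $+1$ with probability $(1+h(x))/2$. Its error under a distribution $P$ on $Z$ is

$$e_P(h)=\tfrac12E_P[1-yh(x)].$$

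We fix a class $\mathcal C$ of $\pm1$-valued classifiers and put $\operatorname{opt}(P)=\min_{c\in\mathcal C}e_P(c)$. A *guarantee* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$, expressing the requirement $e_P(h)\le g(\operatorname{opt}(P))$. The main examples are:

- the *separable case*, $g(0)=\epsilon$ and $g(t)=1$ for $t>0$;
- the *nonseparable case*, $g(t)=t+\epsilon$.

Throughout, $0<\epsilon<1$, $0<\eta\le1$, and

$$g_\eta(t)=g((1+\eta)t)+\eta. \tag{1}$$

A *learning rule with $p$ parameters* consists of a nonempty compact convex set $\Theta\subset\mathbb R^p$, a classifier $h_\theta$ for each $\theta\in\Theta$, and a set $H(z,\theta)\subset\mathbb R^p$ of correction vectors. The sets $H(z,\theta)$ are nonempty, convex, and uniformly bounded, and $H$ has a closed graph. The dependence of $h_\theta$ on $\theta$ is arbitrary.

Every continuous correction is included, in particular $H=-\nabla\ell$ for a continuously differentiable loss $\ell(z,\theta)$. A bounded discontinuous correction, such as the perceptron's, is included by taking the convex hull of its limiting values. The correction need not be a gradient, so $\theta$ may contain momentum terms or a learned gain matrix.

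Let $\Pi$ be the projection onto $\Theta$. We call $\theta$ an *equilibrium for $P$* if

$$\Pi(\theta+E_P\phi)=\theta\quad\text{for some choice }\phi(z)\in H(z,\theta). \tag{2}$$

This says that $E_P\phi$ lies in the normal cone of $\Theta$ at $\theta$, so it is unaffected when $E_P\phi$ is multiplied by a positive number. At an interior point it says $E_P\phi=0$.

The set of pairs $(\theta,P)$ satisfying (2) is closed. Moreover, for every continuous map $\theta\mapsto P_\theta$, some $\theta$ is an equilibrium for $P_\theta$. This follows from Kakutani's fixed-point theorem applied to

$$(\theta,\phi)\mapsto\{\Pi(\theta+E_{P_\theta}\phi)\}\times\prod_zH(z,\theta).$$

The rule *attains* $g$ if $e_P(h_\theta)\le g(\operatorname{opt}(P))$ for every $P$ and every equilibrium $\theta$ for $P$. This is necessary if all trajectories of the averaged rule are to reach good classifiers.

A *query algorithm of size $q$* chooses, adaptively and possibly at random, at most $q$ functions $f:Z\to[-1,1]$. For each one it receives a number within $1/q$ of $E_Pf$, and it then outputs a classifier. It attains $g$ if its expected error is at most $g(\operatorname{opt}(P))$ for every $P$ and every valid way of answering. Its internal computation is unrestricted.

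## III. Exact Equilibria from Inexact Averages

Fix a rule with $p\ge1$ parameters, and put

$$\delta=\eta/8,\qquad K=p/\delta,\qquad \tau=\delta^2/(4p^2). \tag{3}$$

The first lemma is related to outlier removal [11], and its weights have the form used in robust estimation of scatter [12]. Here the vectors to be controlled depend on the equilibrium, which in turn depends on the weights.

*Lemma 1:* For every distribution $Q$ on $Z$, there exist $\theta\in\Theta$, $\phi(z)\in H(z,\theta)$, and $\rho:Z\to[0,1]$ such that

$$\Pi(\theta+E_Q[\rho\phi])=\theta,\qquad E_Q\rho\ge1-\delta, \tag{4}$$

and every function $u$ in the span $U$ of the components of $\rho\phi$ satisfies

$$\max_z u(z)^2\le K\,E_Qu^2. \tag{5}$$

*Proof:* Let $\lambda>0$. Given $(\theta,\phi,\rho)$, define

$$M=\lambda I+E_Q[\rho^2\phi\phi^t],\qquad s(z)=\phi(z)^tM^{-1}\phi(z).$$

Consider the correspondence

$$(\theta,\phi,\rho)\mapsto\{\Pi(\theta+E_Q[\rho\phi])\}\times\prod_zH(z,\theta)\times\{(1+s/K)^{-1/2}\}.$$

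Each $\phi(z)$ ranges over a closed ball containing all correction vectors, and $\rho$ ranges over $[0,1]^Z$. The domain is compact and convex, the values are nonempty and convex, and the graph is closed. Kakutani's theorem gives a fixed point.

At that point $\rho^2s=K(1-\rho^2)$. Averaging gives

$$K\,E_Q(1-\rho^2)=\operatorname{tr}\{M^{-1}(M-\lambda I)\}\le p.$$

Since $\rho\ge\rho^2$, (4) holds. Also $\rho^2s\le K$, so the Cauchy–Schwarz inequality gives, for all $a\in\mathbb R^p$ and $z\in Z$,

$$\{\rho(z)\,a^t\phi(z)\}^2\le K\,a^tMa=K\{\lambda|a|^2+E_Q(\rho\,a^t\phi)^2\}.$$

Let $\lambda\to0$ along a subsequence on which the fixed points converge. All the conditions pass to the limit, and the last one becomes (5). ∎

By (5), the inner product of $L^2(Q)$ is positive definite on $U$. Let $\psi=(\psi_1,\dots,\psi_k)^t$, $k\le p$, be an orthonormal basis. Applying (5) to $u=\psi(z)^t\psi$ gives $|\psi(z)|^2\le K$ for every $z$. Hence the functions

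$$\rho,\qquad \psi_i/\sqrt K,\qquad \psi_i\psi_j/K \tag{6}$$

take values in $[-1,1]$. We call them the *tests of $Q$*. There are at most $3p^2$ of them.

*Lemma 2:* Suppose that $|E_Pf-E_Qf|\le2\tau$ for every test $f$ of $Q$. Then there is a function $r$ with

$$0\le r\le1+\delta,\qquad E_Pr\ge1-3\delta,\qquad E_P[r\phi]=E_Q[\rho\phi]. \tag{7}$$

Consequently, $\theta$ is an exact equilibrium for a distribution $P'$ satisfying $P'\le(1+\eta)P$.

*Proof:* Put $G=E_P\psi\psi^t$ and $b=E_Q\psi-E_P\psi$. The hypothesis gives

$$\|G-I\|\le2\tau Kp\le\tfrac12,\qquad |b|\le2\tau\sqrt{Kp}.$$

For $a=G^{-1}b$, we therefore have $|a^t\psi(z)|\le4\tau K\sqrt p\le\delta$ for every $z$, and

$$E_P[(1+a^t\psi)\psi]=E_Q\psi.$$

Put $r=\rho(1+a^t\psi)$. Each component of $\rho\phi$ is a linear combination of the $\psi_i$, so the equality in (7) holds. Further,

$$E_Pr\ge(1-\delta)(1-\delta-2\tau)\ge1-3\delta.$$

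Let $P'=rP/E_Pr$. Then $E_{P'}\phi$ is a positive multiple of $E_Q[\rho\phi]$, so (2) follows from (4). Finally, $(1+\delta)/(1-3\delta)\le1+\eta$. ∎

It remains to find a distribution $Q$ whose tests are passed. For this we use the multiplicative-weights method of [13], [14].

*Theorem 1:* For every rule with $p$ parameters, there is a deterministic query algorithm of size $O(p^6\eta^{-4}L)$ which, for every $P$, finds an exact equilibrium for some $P'\le(1+\eta)P$. If the rule attains $g$, the algorithm attains $g_\eta$.

*Proof:* Start with $Q$ uniform. In each round, apply Lemma 1 to $Q$, which needs no queries, and ask the tests of $Q$ with tolerance $\tau/2$. If every answer is within $3\tau/2$ of the corresponding $E_Qf$, stop and output $h_\theta$. Lemma 2 then applies.

Otherwise we have found a test or its negative, $f$, with $E_Pf-E_Qf\ge\tau$. Replace $Q$ by the distribution proportional to $e^{\tau f}Q$. By Hoeffding's lemma, the relative entropy $D(P\|Q)$ decreases by

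$$\tau E_Pf-\ln E_Qe^{\tau f}\ge\tau^2/2.$$

It is initially at most $\ln|Z|$. There are thus at most $1+2L/\tau^2$ rounds, which gives the stated size.

The inequality $P'\le(1+\eta)P$ implies $\operatorname{opt}(P')\le(1+\eta)\operatorname{opt}(P)$. It also implies that $P$ and $P'$ are within $\eta$ in total variation. Hence

$$e_P(h_\theta)\le e_{P'}(h_\theta)+\eta\le g_\eta(\operatorname{opt}(P)).\qquad∎$$

Neither the magnitude of $H$ nor its modulus of continuity enters the bound.

The same proof covers an unbounded parameter space, as in [1], provided that $H$ is continuous and a zero $\theta(P)$ of $E_PH$ can be chosen continuously in $P$. In Lemma 1, put $\theta=\theta(\rho Q/E_Q\rho)$ and apply Brouwer's theorem to $\rho\in[\rho_0,1]^Z$, with $\rho_0>0$ small enough for the given $\lambda$. The proviso holds if each $\ell(z,\cdot)$ is continuously differentiable and tends to infinity, and each average risk has a unique minimum.

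## IV. Convex Loss and Rate of Learning

Now let a query algorithm of size $q$ attain $g$. We may suppose that it asks exactly $q$ queries and is defined for all sequences of answers. We shall store its answers in the parameters of a loss. A query may depend discontinuously on earlier answers, and this must be dealt with first. We use randomly shifted rounding, as in [15], and approximation by small samples, as in [16].

A *seed* $\sigma$ consists of the random choices of the algorithm and independent offsets $o_1,\dots,o_q$, uniform on $[0,1/q)$. The $j$th grid is $o_j+q^{-1}\mathbb Z$. In the *run* of $\sigma$ on $P$, the $j$th query $f_j$ is answered by the midpoint of the grid cell containing $a_j=E_Pf_j$. These answers are valid.

Call the seed *$b$-safe for $P$* if every $a_j$ is at distance at least $b$ from its grid. Let $c_b(\sigma,P)$ be the error of the output when the seed is $b$-safe, and 1 otherwise. Put $\beta=\eta/(24q^2)$.

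*Lemma 3:* There are seeds $\sigma_1,\dots,\sigma_m$, with $m=O(q^4\eta^{-4}L\ln(2qL/\eta))$, such that for every $P$,

$$\frac1m\sum_{s}c_{2\beta}(\sigma_s,P)\le g((1+\eta)\operatorname{opt}(P))+\frac{3\eta}4. \tag{8}$$

*Proof:* The value $a_j$ is independent of $o_j$. Hence a random seed fails to be $3\beta$-safe with probability at most $6\beta q^2=\eta/4$, and

$$E_\sigma c_{3\beta}(\sigma,P)\le g(\operatorname{opt}(P))+\eta/4.$$

Take $N=\lceil A\beta^{-2}\ln(2qL/\eta)\rceil$ and $m=\lceil8NL/\eta^2\rceil$, where the absolute constant $A$ is so large that

$$2m(q+1)e^{-N\beta^2/2}<\eta/2. \tag{9}$$

There are at most $|Z|^N$ empirical distributions $\hat P$ of $N$ labeled patterns, and $|Z|^Ne^{-m\eta^2/8}<1$. By Hoeffding's inequality, we can fix $m$ seeds such that, for all these $\hat P$,

$$\frac1m\sum_sc_{3\beta}(\sigma_s,\hat P)\le g(\operatorname{opt}(\hat P))+\eta/2. \tag{10}$$

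Let $P$ be arbitrary. The $m$ runs on $P$ determine $mq$ queries and $m$ output classifiers. Draw $\hat P$ by sampling from $P$. By (9), with probability greater than $1-\eta/2$, all these query averages and errors change by at most $\beta$. Markov's inequality, applied to the error of an optimal member of $\mathcal C$, shows that

$$\operatorname{opt}(\hat P)\le(1+\eta)\operatorname{opt}(P)$$

with probability at least $\eta/(1+\eta)\ge\eta/2$. Some $\hat P$ therefore has both properties.

Suppose that a seed is $3\beta$-safe for this $\hat P$. By induction on $j$, its runs on $P$ and $\hat P$ coincide, since the two averages of each query differ by at most $\beta$ and so lie in the same cell. The seed is then $2\beta$-safe for $P$. Thus, for every $s$,

$$c_{2\beta}(\sigma_s,P)\le c_{3\beta}(\sigma_s,\hat P)+\beta,$$

and (8) follows from (10). ∎

*Theorem 2:* If a query algorithm of size $q$ attains $g$, there are a loss $\ell(z,\theta)$ and classifiers $h_\theta$, both infinitely differentiable in $\theta\in[-2,2]^p$, with

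$$p=O(q^5\eta^{-4}L\ln(2qL/\eta)),$$

which have the following properties.

1) For every $z$, the loss is strongly convex in $\theta$.

2) For every $P$, the unique minimizer of $R_P=E_P\ell$ has error at most $g_\eta(\operatorname{opt}(P))$.

3) There are a positive diagonal matrix $C$ and a constant $\gamma>0$, independent of $P$, such that the descent

$$\theta\leftarrow\theta-\gamma C\nabla\ell(z,\theta) \tag{11}$$

on independent patterns from $P$ has expected error at most $g_\eta(\operatorname{opt}(P))$. This holds from every initial state and at every time after $T=O(q^5\eta^{-2}\ln^2(2qL/\eta))$.

*Proof:* We use $p=mq$ parameters $\theta_{sj}$. Let $\chi_{sj}:\mathbb R\to[0,1]$ be smooth, equal to 0 near the $j$th grid of $\sigma_s$, and equal to 1 at distance at least $\beta$ from it.

Give the algorithm, with seed $\sigma_s$, the midpoints of the cells containing $\theta_{s1},\dots,\theta_{s,j-1}$ as answers. Multiply its next query by $\prod_{i<j}\chi_{si}(\theta_{si})$, and call the result $F_{sj}(z,\theta)$. This function is smooth, since the query can change only where the product vanishes. It is bounded by 1 in absolute value, and it depends on $\theta$ only through $\theta_{si}$ with $i<j$.

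Similarly, multiply the output classifier by $\prod_{i\le q}\chi_{si}(\theta_{si})$, and let $h_\theta$ be the average of these products over $s$. For a small $\kappa>0$, define

$$\ell(z,\theta)=\frac12\sum_{s=1}^m\sum_{j=1}^q\kappa^j\{\theta_{sj}-F_{sj}(z,\theta)\}^2. \tag{12}$$

In the next two estimates, the implied constants may depend on the $F_{sj}$, but not on $\kappa$, $z$, or $\theta$.

*Convexity.* The Hessian has one block for each $s$. Its $(i,j)$ entry receives contributions only from terms of (12) whose index is at least $\max(i,j)$. It equals $\kappa^j(1+O(\kappa))$ if $i=j$, and it is $O(\kappa^{\max(i,j)})$ otherwise. Multiplying the block on both sides by $\operatorname{diag}(\kappa^{-j/2})$ gives $I+O(\sqrt\kappa)$. This proves 1) for small $\kappa$.

*The minimizer.* For small $\kappa$, we also have

$$\kappa^{-j}\frac{\partial\ell}{\partial\theta_{sj}}=\theta_{sj}-F_{sj}+\xi_{sj},\qquad |\xi_{sj}|=O(\kappa)\le\beta/4. \tag{13}$$

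Let $f_{sj}$ and $a_{sj}$ be the queries and averages in the run of $\sigma_s$ on $P$. Call $\theta$ *settled* if $|\theta_{sj}-a_{sj}|\le\beta$ for all $j$ and all $2\beta$-safe seeds. At a settled point, each such seed has the correct cells and all its cutoffs equal 1. Hence $e_P(h_\theta)$ is bounded by (8).

By (13), the derivative is positive at $\theta_{sj}=2$ and negative at $\theta_{sj}=-2$. The minimizer is therefore interior, and it satisfies $|\theta_{sj}-E_PF_{sj}|\le\beta/4$. For a safe seed, induction on $j$ gives $F_{sj}=f_{sj}$ there. The minimizer is thus settled, which proves 2).

*The descent.* Let $C$ have entries $\kappa^{-j}$, and let $\gamma\le1$. Then (11) becomes

$$\theta_{sj}\leftarrow(1-\gamma)\theta_{sj}+\gamma(F_{sj}-\xi_{sj}),$$

which never leaves $[-2,2]$. Put $T_0=\lceil\gamma^{-1}\ln(12/\beta)\rceil$ and $T=qT_0$. For $(j-1)T_0<t\le T$, define

$$S_{sj}(t)=\sum_{u=(j-1)T_0+1}^{t}\gamma(1-\gamma)^{t-u}\{f_{sj}(z_u)-a_{sj}\}.$$

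The squares of the weights sum to at most $\gamma$. By Hoeffding's inequality, all the $|S_{sj}(t)|$ are at most $\beta/2$, except with probability $2pT e^{-\beta^2/(8\gamma)}$. This is at most $\eta/4$ if $\gamma=\beta^2/(A'\ln(2qL/\eta))$ and $A'$ is a large absolute constant.

Outside the exceptional event, consider a safe seed. We claim that $|\theta_{sj}-a_{sj}|\le\beta$ from time $jT_0$ to time $T$. If this holds for the earlier coordinates, then $F_{sj}=f_{sj}$ from time $(j-1)T_0$ to time $T$. For $jT_0\le t\le T$, it follows that

$$|\theta_{sj}(t)-a_{sj}|\le3e^{-\gamma T_0}+|S_{sj}(t)|+\beta/4\le\beta.$$

This proves the claim by induction. The state at time $T$ is thus settled with probability at least $1-\eta/4$. For a later time, apply the argument to the last $T$ steps. Together with (8), this proves 3). ∎

*Corollary 1:* Let $\mathcal C_n$ be classes on $\{\pm1\}^n$. In the separable case, and likewise in the nonseparable case, the following are equivalent.

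1) For all $n$ and $\epsilon$, the guarantee is attained by a learning rule with $\operatorname{poly}(n,1/\epsilon)$ parameters.

2) For all $n$ and $\epsilon$, it is attained by a query algorithm of size $\operatorname{poly}(n,1/\epsilon)$.

3) For all $n$ and $\epsilon$, it is attained by minimizing a smooth strongly convex loss over a cube of dimension $\operatorname{poly}(n,1/\epsilon)$.

*Proof:* In either case, passing from $g$ to $g_\eta$ increases $\epsilon$ by at most $2\eta$. Theorems 1 and 2 give 1)⇒2)⇒3). The rule $H=-\nabla\ell$ gives 3)⇒1). ∎

## V. Number of Parameters Required

By Theorem 1, lower bounds for query algorithms become lower bounds for all models and losses at once. For orthogonal families, the argument of Blum et al. [17] can be applied to a single round, which removes the factor $L$.

For a distribution $\mu$ on $X$ and $c:X\to\{\pm1\}$, let $P_c$ be the law of $(x,c(x))$ with $x\sim\mu$.

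*Theorem 3:* Let $c_1,\dots,c_D:X\to\{\pm1\}$ be pairwise orthogonal under $\mu$. Consider any rule with $p$ parameters, where

$$D>2^{16}p^6\eta^{-4}.$$

Then, for some $i$, there is a distribution $P'\le(1+\eta)P_{c_i}$ for which the rule has an equilibrium with error at least $\frac12-2\eta$.

*Proof:* Let $Q$ have pattern distribution $\mu$ and independent uniform labels. Apply Lemma 1, and add $yh_\theta(x)$ to the tests. For each test $f$,

$$E_{P_c}f-E_Qf=\tfrac12E_\mu\big[c(x)\{f(x,1)-f(x,-1)\}\big].$$

By Bessel's inequality, this exceeds $2\tau$ in absolute value for at most $1/(4\tau^2)$ of the $c_i$. There are at most $4p^2$ tests, and $p^2/\tau^2=2^{16}p^6\eta^{-4}$. Hence some $c_i$ passes all of them.

The added test gives $e_{P_{c_i}}(h_\theta)\ge\frac12-\tau$. Lemma 2 supplies $P'$, and passing to $P'$ changes the error by at most $\eta$. ∎

The labels under $P'$ are exactly those of $c_i$. Only the frequencies of the patterns have changed. Query lower bounds for the second and third problems below are known [18], [19]. We use simple versions of the usual embeddings of parity.

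*Corollary 2:* Let $n$ be sufficiently large and $X=\{\pm1\}^n$. In each case below, every rule with $p$ parameters has an equilibrium with error at least $0.4$ for some distribution of the stated kind.

1) The labels are given exactly by a parity, and $p\le2^{n/7}$.

2) The labels are given exactly by the sign of a maximum of at most $\sqrt n$ affine functions, and $p\le2^{\sqrt n/7}$.

3) Some linear discriminant function has error at most $n^{-c}$, and $p\le n^A$. Here $A$ is any fixed positive number, and $c>0$ depends only on $A$.

*Proof:* Take $\eta=1/20$. The $2^n$ parities are orthogonal under the uniform distribution, which gives 1).

For the other cases, let $u$ be uniform on $\{\pm1\}^d$. The parity on a set $S$ is a function of $s=\sum_{i\in S}u_i$. The pattern $x$ will list certain monomials in $u$, padded with constant coordinates.

For 2), take $d=\lfloor\sqrt n\rfloor$ and the monomials of degrees one and two. Each function $\frac12-(s-b)^2$ is affine in $x$. For nonempty $S$, take the maximum over the at most $d$ values $b$ at which the parity is $-1$. This maximum is positive exactly when the parity is $-1$. We obtain $2^d-1$ orthogonal decisions.

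For 3), choose $0<\alpha<\frac12$ with binary entropy $H_2(\alpha)<1/(6A)$. Put $d=\lfloor(\log_2n)/H_2(\alpha)\rfloor$ and $t=\lfloor\alpha d\rfloor$. There are at most $n$ monomials of degree at most $t$, and we use all of them.

In the range $|s|\le t$, the sum $s$ takes at most $t+1$ values. There the parity agrees with a polynomial in $s$ of degree at most $t$, which is affine in $x$. The remaining probability is at most $2e^{-t^2/(2d)}=n^{-\Omega(1)}$, and it grows by a factor of at most $1+\eta$ under $P'$. Finally, $2^d\ge\frac12n^{1/H_2(\alpha)}$, so Theorem 3 applies. ∎

Case 2) is the convex piecewise-linear decision of [1], which is described by $O(n^{3/2})$ weights. Within the rules of Section II, no choice of loss and no polynomial enlargement of that model removes all its bad equilibria.

## VI. Generalization

### Risks with Saddle Points

Noisy descent can leave a stationary point at which the Hessian has a negative eigenvalue [20]. It is therefore natural to require good performance only at *second-order points*, where $\nabla R_P=0$ and $\nabla^2R_P\succeq0$.

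*Theorem 4:* Let $\ell(z,\cdot)$ be twice continuously differentiable on $\mathbb R^p$, and suppose that every $R_P$ has a second-order point. Put $k=p(p+3)/2$.

1) If every second-order point of every $R_P$ has error at most $g(\operatorname{opt}(P))$, then a query algorithm of size $O(k^6\eta^{-4}L)$ attains $t\mapsto g(t+\eta)+\eta$.

2) For an orthogonal family as in Theorem 3 with $D>2^{16}k^6\eta^{-4}$, some $P'$ within total variation $\eta$ of some $P_{c_i}$ has a second-order point with error at least $\frac12-2\eta$. It can be taken to be a strict local minimum if the risk under $\mu$ with independent uniform labels has a nondegenerate local minimum.

*Proof:* Given $Q$, choose a second-order point $\theta$ of $R_Q$. Let $\phi(z)\in\mathbb R^k$ list the first and second derivatives of $\ell(z,\cdot)$ there. Apply Lemma 1 to this fixed $\phi$, with a one-point parameter set and with $k$ in place of $p$.

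If $P$ passes the tests, take $r$ from (7), and let $P'$ be the normalization of

$$rP+(1-\rho)Q.$$

Then $E_{P'}\phi$ is a positive multiple of $E_Q\phi$. Thus $\theta$ is a second-order point of $R_{P'}$, and a positive definite Hessian remains positive definite. For every event $B$,

$$P'(B)\le\frac{(1+\delta)P(B)+\delta}{1-3\delta}\le P(B)+\eta.$$

Hence all errors, including $\operatorname{opt}$, change by at most $\eta$. The proofs of Theorems 1 and 3 now apply with this $P'$. ∎

In the nonseparable case, a loss of polynomial dimension satisfying the hypothesis of Theorem 4, part 1), therefore has a convex counterpart of polynomial dimension, by Theorem 2. The separable case is different.

*Theorem 5:* For every class $\mathcal C$ on $X$ and every $\epsilon$, there are classifiers $h_\theta$ and a smooth loss on $\mathbb R^p$, with

$$p\le(1+\log_2|\mathcal C|)(2+\log_2|Z|),$$

such that every risk attains its minimum and, whenever $\operatorname{opt}(P)=0$, every second-order point has error at most $\epsilon$.

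*Proof:* We first carry out the halving algorithm [21] with queries of the very small tolerance $\tau=\epsilon/(8|Z|)$. Take the majority vote of the remaining members of $\mathcal C$, and ask for the probability of its error set. If the answer is at most $3\epsilon/4$, output the vote.

Otherwise the error set has probability at least $\epsilon/2$. Bisect it, query the difference of the probabilities of the two parts, and retain the part indicated by the sign. A set of probability $v$ is replaced by one of probability at least $(v-\tau)/2$. After at most $\lceil\log_2|Z|\rceil$ steps, we have a single labeled pattern of probability at least $\epsilon/(4|Z|)-\tau>0$.

Deleting the classifiers which err on this pattern removes at least half of them, and retains every classifier of zero error. The total number $p$ of queries thus has the stated bound. Shorter runs are padded with zero queries.

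Use the grid $\tau\mathbb Z$. Form $F_j$ and $h_\theta$ as in Theorem 2, with a single seed and with cutoffs equal to 1 at distance at least $\tau/8$ from the grid. With $\omega=2\pi/\tau$, put

$$\ell=\sum_{j=1}^p\kappa^j\Big\{\tfrac12(\theta_j-F_j)^2+\frac2{\omega^2}\cos\omega\theta_j\Big\}.$$

This tends to infinity with $|\theta|$, so every risk attains its minimum. The first and second derivatives of the $F_j$ are bounded. At a stationary point, backward induction from $j=p$ gives, for small $\kappa$,

$$|\theta_j-E_PF_j|\le\tau/\pi+O(\kappa)\le\tau/2,\qquad|\theta_j|\le2.$$

At a second-order point we also have

$$0\le\kappa^{-j}\,\partial_j^2R_P=1-2\cos\omega\theta_j+O(\kappa).$$

For small $\kappa$, this forces $\theta_j$ to be at distance at least $\tau/8$ from the grid. All cutoffs then equal 1, and the cell midpoints are answers within tolerance $\tau$. Hence $h_\theta$ is the output of a valid run. ∎

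For noiseless parities and $\epsilon<0.4$, it follows that $O(n^2)$ parameters suffice if strict saddle points are allowed. By Corollary 2, $2^{\Omega(n)}$ parameters are necessary for a rule with no bad equilibria.

### Fixed Pattern Distribution

When the pattern distribution is fixed and the labels are arbitrary, the convex counterpart is an ordinary linear model and needs only one more parameter. The proof uses the regression method of [22] and the duality used for query bounds in [23]. A related comparison of descent with tangent models is made in [24].

*Theorem 6:* Fix $\mu$ on $X$. Suppose that a rule with $p$ parameters has error at most $\operatorname{opt}(P)+\epsilon$ at every equilibrium, for every $P$ with pattern distribution $\mu$. Then there is a linear space $V$ of functions, of dimension at most $p+1$, with the following property. For every such $P$, any minimizer of $E_P|y-f(x)|$ over $V$, truncated to $[-1,1]$, has error at most $\operatorname{opt}(P)+\epsilon$.

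*Proof:* Take an equilibrium $\theta$, with its corrections $\phi$, for $\mu$ with independent uniform labels. Let $V$ be spanned by $h_\theta$ and the components of $\phi(x,1)-\phi(x,-1)$.

Let $b:X\to[-1,1]$ be orthogonal to $V$ under $\mu$, and give the labels conditional mean $b(x)$. The average correction is unchanged, so $\theta$ is still an equilibrium, and its error is $\frac12$. A classifier $c\in\mathcal C$ has error $\frac12(1-E_\mu bc)$. Therefore $E_\mu bc\le2\epsilon$. By linear programming duality,

$$\min_{f\in V}E_\mu|c-f|=\max\{E_\mu bc:\ b\perp V,\ |b|\le1\}\le2\epsilon.$$

Thus $\min_VE_P|y-f|\le2\operatorname{opt}(P)+2\epsilon$. Truncation does not increase this loss, and $E_P|y-h|=2e_P(h)$ when $|h|\le1$. ∎

### Linear Discriminant Functions

Finally, let $X\subset\mathbb R^n$, and let $\mathcal C$ consist of the linear decisions. Require the output to be a discriminant function $W(\theta)^t(x,1)$, with $W:\Theta\to\mathbb R^{n+1}$ continuous. A pattern on the decision surface is counted as an error. In this case there is an obstruction which no number of parameters removes. The configuration used is the one which gives the Helly number of halfspaces, whose role in proper learning is studied in [25].

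*Theorem 7:*

1) Let $X$ contain the vertices and the centroid of an $n$-simplex. For every rule with continuous $W$ and every $0<v\le\frac12$, there is a distribution with $\operatorname{opt}(P)\le v/(n+1)$ which has an equilibrium with error at least $v$.

2) For every finite $X$ and every $\epsilon$, there are a strongly convex loss and a linear map $W$ such that the minimizer has error at most $(n+1)(\operatorname{opt}(P)+\epsilon)$ whenever $\operatorname{opt}(P)+\epsilon<1/(n+2)$.

*Proof:* 1) Label the centroid $-1$ and give it mass $1-v$. Label the vertices $x_1,\dots,x_{n+1}$ with $+1$ and give them masses $vu_i$, where $u$ is a probability vector. The centroid can be separated from any $n$ vertices, so $\operatorname{opt}\le v/(n+1)$ for every $u$. For $\lambda>0$, put

$$s_i(\theta)=\max\{0,-W(\theta)^t(x_i,1)\},\qquad u_i(\theta)=\frac{s_i(\theta)+\lambda}{\sum_j(s_j(\theta)+\lambda)}.$$

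By Section II, some $\theta$ is an equilibrium for the distribution defined by $u(\theta)$. Let $\lambda\to0$ along a subsequence, obtaining an equilibrium pair $(\theta,u)$.

If all $s_i(\theta)$ vanish, the discriminant is nonnegative at the centroid, and the error is at least $1-v\ge v$. Otherwise $u$ is proportional to $s(\theta)$. Every vertex of positive mass is then misclassified, and the error is at least $v$.

2) Let $W_1,\dots,W_J$ represent all linear dichotomies of $X$, with no pattern on a decision surface. On the simplex of probability vectors $\theta$, put

$$\ell(z,\theta)=\sum_i\theta_i\mathbf 1\{W_i\text{ errs on }z\}+\frac\epsilon2|\theta|^2,\qquad W(\theta)=\sum_i\theta_iW_i.$$

The optimality conditions show that every $W_i$ with $\theta_i>0$ has error at most $\operatorname{opt}(P)+\epsilon$. A positive combination of weight vectors errs only where one of them errs.

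If $W(\theta)=0$, Carathéodory's theorem expresses it as a convex combination of at most $n+2$ of these vectors. This gives $1\le(n+2)(\operatorname{opt}(P)+\epsilon)$, contrary to the hypothesis. Thus $W(\theta)\ne0$. By the conical form of the same theorem, it is a positive combination of at most $n+1$ of them, which gives the bound. ∎

## VII. Conclusion

For finite pattern sets and arbitrary pattern distributions, we have characterized the problems on which a learning rule can be freed of bad equilibria. Up to polynomial factors and a small loss of accuracy, such rules, convex losses, and statistical queries have the same power. Strict saddle points add nothing to this in the nonseparable case, although they can help exponentially in the separable case. For a continuously adjusted linear discriminant function, the two aims stated in [1] conflict: excluding bad equilibria costs a factor of $n+1$ in the guaranteed error rate.

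Several questions remain. The exponents in Theorems 1 and 2 are probably not the best possible. The construction in Theorem 1 solves a fixed-point problem on the whole pattern set, and it is not known whether an efficiently computable rule always has an efficiently computable convex counterpart. The loss in Theorem 7, part 2), may have exponentially many parameters, and we do not know whether polynomially many suffice for the factor $n+1$.

## References

[1] S. Amari, "A theory of adaptive pattern classifiers," *IEEE Trans. Electronic Computers*, vol. EC-16, pp. 299–307, 1967.

[2] P. Auer, M. Herbster, and M. K. Warmuth, "Exponentially many local minima for single neurons," *Proc. NIPS*, 1995.

[3] I. Safran and O. Shamir, "Spurious local minima are common in two-layer ReLU neural networks," *Proc. ICML*, 2018.

[4] A. Daniely, N. Linial, and S. Shalev-Shwartz, "The complexity of learning halfspaces using generalized linear methods," *Proc. COLT*, 2014.

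[5] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Non-convex SGD learns halfspaces with adversarial label noise," *Proc. NeurIPS*, 2020.

[6] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, 1998.

[7] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," *Proc. SODA*, 2017.

[8] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro, "On the power of differentiable learning versus PAC and SQ learning," *Proc. NeurIPS*, 2021.

[9] B. Chornomaz, S. Moran, and T. Waknine, "On reductions and representations of learning problems in Euclidean spaces," *Proc. STOC*, 2025.

[10] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *J. Machine Learning Research*, vol. 17, 2016.

[11] A. Blum, A. Frieze, R. Kannan, and S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, vol. 22, 1998.

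[12] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statistics*, vol. 4, 1976.

[13] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *Proc. FOCS*, 2010.

[14] V. Feldman, "A general characterization of the statistical query complexity," *Proc. COLT*, 2017.

[15] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *Proc. STOC*, 2022.

[16] A. Blum, K. Ligett, and A. Roth, "A learning theory approach to noninteractive database privacy," *J. ACM*, vol. 60, 2013.

[17] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *Proc. STOC*, 1994.

[18] A. R. Klivans and A. A. Sherstov, "Unconditional lower bounds for learning intersections of halfspaces," *Machine Learning*, vol. 69, 2007.

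[19] A. Daniely, "Complexity theoretic limitations on learning halfspaces," *Proc. STOC*, 2016.

[20] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points—online stochastic gradient for tensor decomposition," *Proc. COLT*, 2015.

[21] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[22] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, "Agnostically learning halfspaces," *SIAM J. Computing*, vol. 37, 2008.

[23] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning," *Proc. SODA*, 2015.

[24] E. Malach, P. Kamath, E. Abbe, and N. Srebro, "Quantifying the benefit of using differentiable learning over tangent kernels," *Proc. ICML*, 2021.

[25] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *Proc. COLT*, 2020.
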